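# How much variability makes a multistage stochastic mixed-integer program nearly convex?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Romeijnders and van Beesten proved that an expected cost-to-go function of a multistage stochastic mixed-integer program is nearly convex if its right-hand side has a density of small total variation and the later stages follow a finite scenario tree. We study how small this total variation must be. Consider complete recourse models with $T$ stages, at most $n$ variables per stage, integer matrix entries in $[-2,2]$, and costs in $[-1,1]$. We show that the best constant $C(n,T)$ in the total variation error bound, taken over all finite scenario trees, is finite and satisfies $\log\log C(n,T)=n^{T-2+o(1)}$ for every fixed $T\ge3$. For every fixed $n\ge60$, it is triply exponential in $T$. The lower bound applies to all convex approximations and remains valid under stagewise independence. If the later stages may be dependent, then a model with one integer variable stays at distance at least $1/30$ from every convex function until the standard deviation passes a triply exponential threshold.

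**Keywords:** Stochastic programming, Mixed-integer programming, Asymptotic convexity, Total variation, Lower bounds

## 1 Introduction

Multistage stochastic mixed-integer programs (M-SMIPs) model sequential decisions under uncertainty when some of the decisions are indivisible. Their expected cost-to-go functions are generally non-convex, which is a main obstacle to solving them by decomposition. Randomness in the right-hand side weakens this non-convexity. Lin, Romeijnders and van Beesten [13, Theorem 4] show that the randomness of a single stage can remove it in the limit, including the part inherited from later stages. If those stages follow a finite scenario tree, then the error of their convex approximation is at most a constant times the total variation of the current density. The constant is derived from the deterministic equivalent of the remaining stages, and its size is left open.

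In this paper, we determine how far this constant can be reduced when any convex approximation is allowed. Its dependence on the scenario tree can be eliminated. What remains, however, is triply exponential in the number of stages. The effect is severe for short horizons as well. We give a four-stage model with at most 150 variables per stage, matrix entries in $\{0,\pm1,\pm2\}$ and costs in $\{0,1\}$, for which every convex approximation has error at least $1/30$ whenever the second-stage standard deviation is at most $10^{78000}$.

Total variation error bounds were first developed for two-stage models; see [16] for general mixed-integer recourse. Sharpness results are available for totally unimodular recourse [17] and for inequalities that bound the expectation of a given residual [11]. We know of no earlier lower bound showing how the distance to the convex functions depends on the number of stages.

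Our contributions concern complete recourse models with integer matrices, costs in $[-1,1]$, $T\ge3$ stages, at most $n$ variables per stage, and a finite scenario tree after stage 2. Write $L=\lfloor n/30\rfloor^{T-2}$.

- For $L\ge16$, we construct a model with matrix entries in $[-2,2]$ whose second-stage expected cost-to-go function is at distance at least $1/30$ from the convex functions. This holds for every second-stage distribution with standard deviation at most $2^{2^{L-7}}$.
- We construct two stagewise independent variants. One retains the distance $1/30$ up to standard deviation $2^{L-9}$. The other retains the distance $8^{-L}/30$ up to standard deviation $2^{2^{L-7}}$.
- We prove a total variation error bound that does not depend on the scenario tree. Together with the examples, it shows for $L\ge16$ that the best constant for matrix entries in $[-2,2]$ satisfies
$$\lfloor n/30\rfloor^{T-2}-8\ \le\ \log_2\log_2C(n,T)\ \le\ 18\,n^{T-2}\log_2(2n).$$

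Our methods are closest to those of block-structured integer programming. For pure integer multistage problems, there are Graver basis and proximity bounds that are independent of the number of scenarios [3, 9, 10]. Pure integer value functions are also known to be convex extensible on the residue classes of a suitable lattice [4, 12]. Our upper bound uses the conformal exchanges that underlie these results, and adds a smoothing step suited to continuous variables and real right-hand sides.

For the lower bound, we borrow the use of different moduli in different scenarios from [7, 9]. The recursive splitting of a banded system over the stages comes from [5], where it yields a conditional, triply exponential lower bound on running times. These devices create long periods, but a long period does not by itself prevent convexification. For example, an average of sawtooth functions with distinct prime periods has their product as its period, yet normal noise on the scale of the largest prime flattens every term. We therefore build a value function with wide valleys separated by a plateau of constant height, using a continuous version of fingerprinting by random primes [8]. Moreover, all scenarios share the same complete recourse matrices.

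Section 2 specifies the model. Section 3 contains the examples, Section 4 the upper bound, and Section 5 some concluding remarks.

## 2 Formulation of M-SMIPs

We study the expected cost-to-go function of stage 2. Any later stage reduces to this case by renumbering. Throughout, $\|\cdot\|$ is the maximum norm.

The uncertainty in stages $3,\dots,T$ is given by a finite scenario tree whose root belongs to stage 2. For a node $\nu$ in stage $t$, define
$$F_\nu(x):=c_t^\top x+\sum_{\mu\text{ child of }\nu}\mathbb P(\mu\mid\nu)\,v_\mu(\omega_\mu-T_{t+1}x),$$
$$v_\nu(s):=\min\{F_\nu(x):W_tx=s,\ x\in X_t\}.$$
Here $\omega_\mu$ is the right-hand side at node $\mu$, and $X_t$ consists of the non-negative vectors whose designated coordinates are integer.

At the root, part of the right-hand side may be fixed at a vector $h$. The other part contains a random vector $\omega\in\mathbb R^m$ that is independent of the tree. We write
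$$v(s):=v_{\rm root}(s,h),\qquad Q(z):=\mathbb E[v(\omega-z)].$$
The expected cost-to-go of a first-stage decision $x_1$ is then $Q(T_2x_1)$. This is the setting of [13, Section 5.1].

**Assumption 1** Let $n\ge2$, $\Delta\ge1$ and $T\ge3$ be integers. For $t=2,\dots,T$:

(a) Stage $t$ has at most $n$ variables, slack variables included. The entries of $W_t$ and $T_t$ are integers in $[-\Delta,\Delta]$, and $\|c_t\|\le1$.

(b) The system $W_tx=s$, $x\in X_t$, is feasible for every $s$.

Furthermore, all $v_\nu$ are finite and $\mathbb E\|\omega\|<\infty$.

By (b), the rows of $W_t$ are linearly independent. Each $v_\nu$ is the value function of a mixed-integer linear program with an integer matrix, namely the deterministic equivalent of the subtree at $\nu$. It is therefore Borel measurable. The minimum is attained, because the feasible set of such a program is a compact set plus the non-negative integer combinations of finitely many vectors; cf. [14].

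**Definition 1** The *non-convexity* of $G:\mathbb R^m\to\mathbb R$ is
$$\operatorname{nc}(G):=\inf\Big\{\sup_z|G(z)-\hat G(z)|:\ \hat G\text{ convex}\Big\}.$$
For a density $f$ on $\mathbb R^m$, let $V_i(s_{-i})$ be the total variation of $s_i\mapsto f(s)$, and put
$$\operatorname{TV}(f):=\sum_{i=1}^m\int V_i(s_{-i})\,ds_{-i}.$$

The quantity $\operatorname{TV}(f)$ is the sum of expected conditional total variations used in [13, 16]. Translating one coordinate at a time gives the standard inequality
$$\int|f(s+e)-f(s)|\,ds\le\|e\|\operatorname{TV}(f).\tag{1}$$

**Definition 2** Let $C(n,T)$ be the supremum of $\operatorname{nc}(Q)/\operatorname{TV}(f)$ over all models that satisfy Assumption 1 with $\Delta=2$ and in which $\omega$ has a density $f$ with $\operatorname{TV}(f)<\infty$. Let $C_{\rm ind}(n,T)$ be the same supremum over models with stagewise independent right-hand sides.

## 3 Models with persistent non-convexity

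Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer. In this section, we construct a model in which a second-stage decision $y$ incurs a future cost of at least $\frac34\mathbb E\langle ay/p\rangle$, where $a$ and $p$ are random integers with very many digits. The future cost vanishes at $y=0$ and at a common multiple of all values of $p$. For a suitable distribution of $(a,p)$, it exceeds a constant on a very long interval in between.

### 3.1 The basic model

Fix an integer $b\ge2$, and put $L_t:=b^{T+1-t}$ and $L:=L_3=b^{T-2}$. Let $(a,p)$ be a random pair of integers with $1\le a\le2^L<p\le2^{L+1}$. Define binary digits $\alpha_j,\beta_j$ by
$$a-1=\sum_{j=1}^L\alpha_j2^{L-j},\qquad 2^{L+1}-p=\sum_{j=1}^L\beta_j2^{L-j}.$$
For given $y$ and $k$, the recursion
$$\theta_L=y,\qquad2\theta_{j-1}=\theta_j+\alpha_jy+\beta_jk\quad(j=1,\dots,L)\tag{2}$$
yields $\theta_0=2k+2^{-L}(ay-pk)$. Thus it expresses the equation $pk=ay$ with small coefficients. It has too many variables for one stage, so each stage will split the current segment of (2) into $b$ parts and pass a random part to the next stage.

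**Scenario tree.** Stage 3 reveals $(a,p)$ and a variable $\chi\in\{0,1\}$ with $\mathbb P(\chi=1)=\varepsilon$. Stage $t\ge4$ reveals $i_t\in\{0,\dots,b-1\}$, where
$$\mathbb P(i_t=i)=2^{-iL_t}/Z_t,\qquad Z_t:=\sum_{i=0}^{b-1}2^{-iL_t}.$$
The draws $(a,p),\chi,i_4,\dots,i_T$ are independent, and the nodes are their histories. The *offset* of a node is given by $j_3:=0$ and $j_t:=j_{t-1}+i_tL_t$.

Different sequences $(i_4,\dots,i_T)$ give different offsets $j_T$, all of them multiples of $b$. Hence $\prod_tZ_t\le(1-2^{-b})^{-1}\le4/3$. Since every $Z_t\ge1$, a node $\nu$ with offset $j(\nu)$ satisfies
$$\mathbb P(\nu\mid\text{the stage-3 node on its path})\ge\tfrac34\,2^{-j(\nu)}.\tag{3}$$

**Variables.** Stage 2 has variables $y_2,u^+,u^-\ge0$ and the single constraint $y_2+u^+-u^-=s$. Every stage $t\ge3$ has variables $y_t,k_t,w_{t,0},\dots,w_{t,b}\ge0$. All of these have cost zero, and only $k_3$ is integer.

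**Tests.** A *test* in stage $t$ is a linear form $\ell$ in the above variables of stages $t-1$ and $t$. For each test we add a variable $\rho_\ell\ge0$ with cost one, and the inequalities
$$\ell-\rho_\ell\le\omega_\ell,\qquad-\ell-\rho_\ell\le\omega_\ell,$$
each with a slack variable. The test is *on* if $\omega_\ell=0$ and *off* if $\omega_\ell=M$, where $M$ is a large number. Its minimal cost is $(|\ell|-\omega_\ell)^+$. The tests are listed below.

| Type | Stage | Linear forms | On when |
|---|---|---|---|
| deviation | $3$ | $u^+-u^-$ | $\chi=1$ |
| link | $3$ | $y_3-y_2,\ \ w_{3,0}-2k_3,\ \ w_{3,b}-y_3$ | always |
| link | $t\ge4$ | $y_t-y_{t-1},\ \ k_t-k_{t-1}$ | always |
| link | $t\ge4$ | $w_{t,0}-w_{t-1,i},\ \ w_{t,b}-w_{t-1,i+1}$, for $0\le i<b$ | $i=i_t$ |
| digit | $T$ | $2w_{T,i-1}-w_{T,i}-\alpha y_T-\beta k_T$, for $1\le i\le b$ and $\alpha,\beta\in\{0,1\}$ | $(\alpha,\beta)=(\alpha_{j_T+i},\beta_{j_T+i})$ |

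Only right-hand sides are random. The matrix entries lie in $\{0,\pm1,\pm2\}$ and the costs in $\{0,1\}$. Recourse is complete, since $u^+-u^-$ is free and every $\rho_\ell$ can be made large. A stage has at most $6b+2$ tests, and hence at most $19b+9$ variables.

From now on, $P$ is a positive common multiple of all possible values of $p$, and $M\ge4P$.

### 3.2 Bounds on the value function $v$

We first show that $v$ has valleys at $0$ and $P$, whose width is controlled by $\varepsilon$.

**Lemma 1** *In the basic model, for every $s\in\mathbb R$,*
$$\max\{v(s),v(P+s)\}\le\varepsilon|s|+s^2/(4M).$$

*Proof* Let $y\in\{0,P\}$, and choose $y_2=y$ and $u^+-u^-=s$. Once $(a,p)$ is known, put $k=ay/p$, which is an integer in $[0,P]$. The solution of (2) then satisfies $\theta_0=2k$ and $0\le\theta_j\le2P$. In stage $t\ge3$, choose
$$y_t=y,\qquad k_t=k,\qquad w_{t,i}=\theta_{j_t+iL_{t+1}}.$$
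Every link or digit test that is on has value zero. Every link or digit test has absolute value at most $4P\le M$, so those that are off cost nothing either. The deviation test has expected cost at most $\varepsilon|s|+(|s|-M)^+$, and $(|s|-M)^+\le s^2/(4M)$. □

The next lemma shows that little can be gained by violating (2). An error in equation $j$ affects $\theta_0$ with a weight of order $2^{-j}$, and by (3) it is charged with at least a comparable probability.

**Lemma 2** *Under every policy for the basic model, the expected cost of the link and digit tests is at least $\frac34\mathbb E\langle ay_2/p\rangle$. Consequently,*
$$v(s)\ge\inf_{y\ge0}\Big\{\varepsilon|s-y|+\tfrac34\mathbb E\langle ay/p\rangle\Big\}.$$

*Proof* Fix a stage-3 node $\nu_0$ and consider its subtree. For a node $\nu$, let $V_\nu$ be the sum of $|\ell|$ over the link tests that are on. For a leaf, let $V'_\nu$ be the corresponding sum for the digit tests. If $\nu$ lies in stage $t$ and has offset $j$, use its decisions to define
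$$R_\nu:=w_{t,0}-2^{-L_t}w_{t,b}-\sum_{l=1}^{L_t}2^{-l}(\alpha_{j+l}y_t+\beta_{j+l}k_t).$$

At a leaf, $R_\nu$ is the sum over $i$ of $2^{-i}$ times the $i$-th digit test that is on. Hence $|R_\nu|\le V'_\nu$.

Now let $\nu$ be in stage $t<T$, and let $\mu$ be its child with index $i$. In $R_\mu$, replace $(w_{t+1,0},w_{t+1,b},y_{t+1},k_{t+1})$ by $(w_{t,i},w_{t,i+1},y_t,k_t)$. All four coefficients have absolute value at most one, so the value changes by at most $V_\mu$. The resulting expressions, multiplied by $2^{-iL_{t+1}}$, sum to $R_\nu$. Therefore
$$2^{-j(\nu)}|R_\nu|\le\sum_{\mu\text{ child of }\nu}2^{-j(\mu)}\big(|R_\mu|+V_\mu\big).$$

At $\nu_0$, the definition of the digits gives
$$2^{-L}(pk_3-ay_2)=R_{\nu_0}-(w_{3,0}-2k_3)+2^{-L}(w_{3,b}-y_3)+2^{-L}a(y_3-y_2).$$
Since $k_3$ is integer and $a\le2^L<p$, we obtain
$$\langle ay_2/p\rangle\le|R_{\nu_0}|+V_{\nu_0}\le\sum_\nu2^{-j(\nu)}V_\nu+\sum_{\nu\text{ leaf}}2^{-j(\nu)}V'_\nu.$$
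By (3), the last expression is at most $4/3$ times the expected cost of the link and digit tests, conditional on $\nu_0$. Averaging over $\nu_0$ proves the first claim. The second follows because the deviation test has expected cost at least $\varepsilon|s-y_2|$. □

### 3.3 A stagewise independent variant

For $T\ge4$, the digit tests make the last right-hand side depend on the past. We remove this dependence by letting the last stage guess the past. After a wrong guess, the digit tests will carry an unavoidable cost.

Number the possible pairs $(a,p)$ by distinct integers $\iota(a,p)$. Let $\mathcal S$ be the set of possible values of $(a,p,j_{T-1})$, so that $|\mathcal S|\le4^LL\le8^L$. The *guessing model* differs from the basic model in three ways.

1. Stage $T$ also reveals an independent, uniformly distributed guess $(a',p',j')\in\mathcal S$. The digit tests are switched according to $(a',p',j'+i_TL_T)$ instead of $(a,p,j_T)$.
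2. Each stage $t\ge3$ receives variables $\lambda_t^+,\lambda_t^-\ge0$ of cost zero. With $\lambda_t:=\lambda_t^+-\lambda_t^-$, we impose
$$\lambda_3=ML\,\iota(a,p),\qquad\lambda_t-\lambda_{t-1}=Mi_tL_t\quad(3<t<T),$$
$$\lambda_T-\lambda_{T-1}=-M\big(L\,\iota(a',p')+j'\big).$$
3. Each digit test receives the inequality $\rho_\ell\ge\lambda_T^++\lambda_T^-$, with a slack variable.

The right-hand side of each stage now determines, and is determined by, the draws of that stage. The model is thus stagewise independent. It has complete recourse, the same ranges of coefficients as before, and at most $23b+11\le30b$ variables per stage.

**Lemma 3** *For the guessing model, there is a constant $\kappa$ such that, for every $s$,*
$$\max\{v(s),v(P+s)\}\le\kappa+\varepsilon|s|+s^2/(4M),$$
$$v(s)\ge\kappa+\inf_{y\ge0}\Big\{\varepsilon|s-y|+8^{-L}\cdot\tfrac34\mathbb E\langle ay/p\rangle\Big\}.$$

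*Proof* The value of $\lambda_T$ does not depend on the policy. Because offsets lie in $\{0,\dots,L-1\}$, it is zero after a correct guess, and $|\lambda_T|\ge M$ otherwise. Put $\kappa:=4b\,\mathbb E|\lambda_T|$.

Use the policy of Lemma 1, with $\lambda_t^\pm$ the positive and negative parts of $\lambda_t$. After a correct guess, the digit tests cost nothing. After a wrong guess, each of the $4b$ digit tests costs exactly $|\lambda_T|$, because $|\ell|\le M$. This proves the first inequality.

Under any policy, the digit tests in scenarios with a wrong guess contribute at least $\kappa$ to the expected cost. The scenarios with a correct guess form a copy of the basic tree, with all scenario probabilities divided by $|\mathcal S|$. The policy restricts to a policy on that copy. Applying Lemma 2 to this restriction, and adding the expected cost of the deviation test, proves the second inequality. □

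### 3.4 Lower bounds on the non-convexity of $Q$

It remains to choose $(a,p)$ so that the plateau between the valleys is long.

**Lemma 4** *Let $L\ge16$ and $Y:=2^{2^{L-6}-3}$. Let $a$ and $p$ be independent and uniformly distributed on $\{1,\dots,2^L\}$ and on the primes in $(2^L,2^{L+1}]$, respectively. Then $\frac34\mathbb E\langle ay/p\rangle\ge1/14$ for every real $y\in[Y,5Y]$.*

*Proof* For $x\ge20.5$, the interval $(x,2x]$ contains more than $3x/(5\ln x)$ primes [18, Corollary 3]. So $p$ has more than $0.86\cdot2^L/L$ possible values.

Call $p$ bad if it divides an integer in $(y-4,y+4)$. There are at most eight such integers. They lie in $[1,8Y]$, so each has at most $2^{L-6}/L$ prime factors above $2^L$. Hence $p$ is bad with probability less than $0.15$.

If $p$ is not bad, then $p\langle y/p\rangle\ge4$. Summing a geometric series gives
$$\big|\mathbb E_a\exp(2\pi\mathrm i\,ay/p)\big|\le\frac1{2^L|\sin(\pi y/p)|}\le\frac1{2^{L+1}\langle y/p\rangle}\le\frac14.$$
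Thus $\mathbb E\cos(2\pi ay/p)\le0.4$. Since $\langle x\rangle\ge(1-\cos2\pi x)/(2\pi)$, we conclude that
$$\tfrac34\mathbb E\langle ay/p\rangle\ge0.45/(2\pi)>1/14.\qquad\square$$

**Theorem 1** *Let $T\ge3$ and $L:=\lfloor n/30\rfloor^{T-2}\ge16$. There are three models satisfying Assumption 1 with $\Delta=2$, each with costs in $\{0,1\}$, scalar $\omega$, and a single integer variable located in stage 3, that have the following properties. For every distribution of $\omega$ with standard deviation $\sigma$:*

*(i) in the first model, $\operatorname{nc}(Q)\ge1/30$ if $\sigma\le2^{2^{L-7}}$;*

*(ii) in the second model, $\operatorname{nc}(Q)\ge1/30$ if $\sigma\le2^{L-9}$;*

*(iii) in the third model, $\operatorname{nc}(Q)\ge8^{-L}/30$ if $\sigma\le2^{2^{L-7}}$.*

*The second and third models are stagewise independent.*

*Proof* Take $b=\lfloor n/30\rfloor$, and make the following choices.

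- For (i), use the basic model, with $(a,p)$ and $Y$ from Lemma 4, and $\gamma=1/14$.
- For (ii), use the basic model with $(a,p)=(1,2^{L+1})$, $Y=2^{L-2}$ and $\gamma=1/14$. All digits are zero, so this model is stagewise independent. On $[Y,5Y]$ we have $\frac34\langle ay/p\rangle\ge3/32>\gamma$.
- For (iii) and $T\ge4$, use the guessing model, with $(a,p)$ and $Y$ from Lemma 4, and $\gamma=8^{-L}/14$. For $T=3$, the model in (i) is already stagewise independent.

In each case, set $\varepsilon=\gamma/Y$, choose the common multiple $P\ge5Y$, and set $M=\max\{4P,Y^2/\gamma\}$. Put $\kappa=0$ for the basic model. The assumed bound on $\sigma$ implies $\sigma\le Y/100$.

If $s\in[2Y,4Y]$, then every $y$ satisfies $\varepsilon|s-y|\ge\gamma$ or $y\in[Y,5Y]$. Lemmas 1–4 therefore give
$$v\ge\kappa\ \text{ on }\mathbb R,\qquad v\ge\kappa+\gamma\ \text{ on }[2Y,4Y],$$
$$\max\{v(s),v(P+s)\}\le\kappa+\gamma\big(|s|/Y+s^2/Y^2\big).$$
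Write $\bar\omega=\mathbb E\omega$. Taking expectations, and using Chebyshev's inequality for the lower bound, we find
$$\max\{Q(\bar\omega),Q(\bar\omega-P)\}\le\kappa+0.0101\gamma,\qquad Q(\bar\omega-3Y)\ge\kappa+0.9999\gamma.$$
The point $\bar\omega-3Y$ lies between the other two, so a convex function cannot be larger there than at both of them. Hence
$$\operatorname{nc}(Q)\ge\tfrac12(0.9999-0.0101)\gamma>\tfrac{14}{30}\gamma.\qquad\square$$

**Remark 1** The proof uses only three values of $z$. It therefore also applies to $x_1\mapsto Q(T_2x_1)$ on $\mathbb R_+^2$ with $T_2=(1,-1)$.

**Remark 2** The constant $1/30$ is a fixed fraction of the integrality gap on the relevant interval. For $s\in[0,P]$ in the basic model, use the policy of Lemma 1 with $y=s$, no deviation, and $k$ an integer nearest to $as/p$. Only the test $w_{3,0}-2k_3$ has a cost, and this cost is at most one. So $v$ is within one of its LP-relaxation on $[0,P]$ even without noise.

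## 4 An error bound that is independent of the scenario tree

We now show that the growth in Theorem 1 is essentially the worst possible. We first establish an exchange inequality that survives both minimization and averaging over scenarios. We then smooth the root value function and deduce that $Q$ is approximately midpoint convex. Assumption 1 is in force throughout.

### 4.1 An exchange property of the value functions

**Definition 3** For an integer $H\ge1$, an *$H$-normal* is an integer vector $a$ with $\|a\|\le H$. We write $g\sqsubseteq_Hd$ if $a^\top g$ lies between $0$ and $a^\top d$ for every $H$-normal $a$. We also define the pointed polyhedral cone
$$K_H(w):=\{u:\ a^\top u\ge0\text{ for all }H\text{-normals }a\text{ with }a^\top w\ge0\}.$$

The following facts are immediate.

- The relation $\sqsubseteq_H$ is transitive, and it is preserved when $g$ is multiplied by a number in $[0,1]$.
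- If $u,u'\in K_H(w)$, then $u\sqsubseteq_Hu+u'$.
- If $x,x'\in X_t$ and $g\sqsubseteq_Hx'-x$ with $g$ integer, then $x+g$ and $x'-g$ belong to $X_t$.

**Lemma 5** *Let $W$ be an integer matrix with linearly independent rows, at most $n$ columns, and entries in $[-H,H]$. Put $H^+:=(nH)^n$. Let $w$ be a real vector and $d:=Ww$.*

*(i) We can write $w=w_0+\sum_{i=1}^n\lambda_ir_i$ with $\lambda_i\ge0$ and $w_0,r_i\in K_H(w)$, where $\|w_0\|\le H^+\|d\|$, and each $r_i$ is integer with $Wr_i=0$ and $\|r_i\|\le H^+$. If $W$ has no rows, this holds with $w_0=0$.*

*(ii) There are an integer $D\in[1,H^+]$ and an integer matrix $A$ with $WA=DI$ such that, for all $g$,*
$$g\sqsubseteq_{H^+}d\quad\Longrightarrow\quad\frac{Ag}{(n+1)D}\sqsubseteq_Hw.$$

*Proof* See Appendix A.1. □

**Definition 4** A function $G$ has the *$(H,N)$-exchange property* if
$$G(s+g)+G(s+d-g)\le G(s)+G(s+d)$$
for all $s,d,g$ such that $g/N$ is integer and $Ng\sqsubseteq_Hd$.

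Define $H_{T+1}:=N_{T+1}:=1$ and, for $t=T,\dots,2$,
$$H_t:=(n^2\Delta H_{t+1})^n,\qquad N_t:=H_t!\,N_{t+1}.$$

**Lemma 6** *Let $\nu$ be a node in stage $t$. Then $F_\nu$ has the $(n\Delta H_{t+1},N_{t+1})$-exchange property, $v_\nu$ has the $(H_t,N_t)$-exchange property, and*
$$|v_\nu(s)-v_\nu(s')|\le H_t^2\,(1+\|s-s'\|)\qquad\text{for all }s,s'.\tag{4}$$

*Proof* We use backward induction on $t$. Put $H=n\Delta H_{t+1}$, so that $H^+=H_t$.

If $a$ is an $H_{t+1}$-normal, then $T_{t+1}^\top a$ is an $H$-normal. Hence, for each child $\mu$, the function $x\mapsto v_\mu(\omega_\mu-T_{t+1}x)$ has the $(H,N_{t+1})$-exchange property. Linear functions have this property, and non-negative combinations preserve it. This proves the claim for $F_\nu$, including the case of a leaf.

Next, let $g/N_t$ be integer and $N_tg\sqsubseteq_{H_t}d$. Take optimal solutions $x$ and $x'$ for $s$ and $s+d$, and apply Lemma 5(ii) to $W_t$ and $w=x'-x$. The vector $q:=Ag/D$ satisfies $W_tq=g$, and $q/N_{t+1}$ is integer because $D$ divides $H_t!$. As $N_t/(n+1)\ge N_{t+1}$, we also have $N_{t+1}q\sqsubseteq_Hw$. Thus $x+q$ and $x'-q$ are feasible for $s+g$ and $s+d-g$. Their total cost is at most $F_\nu(x)+F_\nu(x')$, which proves the exchange property of $v_\nu$.

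For (4), the induction hypothesis gives
$$|F_\nu(x)-F_\nu(x')|\le2n\Delta H_{t+1}^2(1+\|x-x'\|).$$
Let $x$ be optimal for $s$, let $x''$ be feasible for $s'$, and decompose $x''-x$ as in Lemma 5(i). Then $x':=x''-\sum_i\lfloor\lambda_i\rfloor r_i$ is feasible for $s'$, and $\|x'-x\|\le H_t(\|s'-s\|+n)$. Therefore
$$v_\nu(s')-v_\nu(s)\le4n^2\Delta H_{t+1}^2H_t\,(1+\|s'-s\|).$$
Since $4n^2\Delta H_{t+1}^2\le H_t$, inequality (4) follows by symmetry. □

### 4.2 Smoothing the root value function

At the root, we avoid the factorial in $N_2$, since it would cost an extra stage in the final bound. We use a box spline [1] that averages over each possible exchange step separately. Its width is governed by the sum of these steps instead of their least common multiple.

Write $F$ and $W$ for the objective and the recourse matrix at the root. Vectors in $\mathbb R^m$ that describe changes of the right-hand side are padded with zeros in the coordinates of $h$. Put
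$$H:=n\Delta H_3,\qquad N:=N_3,\qquad\bar H:=(nH_2)^n,\qquad J:=H^H,$$
$$\mathcal G:=\{Nr:\ r\in\mathbb Z^m,\ \|r\|\le H_2\bar H\}.$$
The number $J$ serves as a common bound:
$$n+1,\ H,\ N,\ H_2,\ \bar H\le J,\qquad\sum_{g\in\mathcal G}\|g\|\le J^3.\tag{5}$$
Indeed, $H\ge n^{2n+1}\ge4n^3$, $H_2\le H^{2n}$, $\bar H\le H^{2n^2+n}$ and $N\le H_3^{2H_3}\le J$. The sum in (5) is at most $N(3H_2\bar H)^{n+1}\le NH^{8n^3}\le J^3$.

We need the following proximity result, whose proof follows the pattern of [2].

**Lemma 7** *If $x$ is an optimal root solution for $s$ and $\|s'-s\|\le J^3$, then some optimal root solution $x'$ for $s'$ satisfies $\|x'-x\|\le2J^4$.*

*Proof* Start with any optimal $x'$ and decompose $x'-x$ as in Lemma 5(i). Suppose that $\lambda_i\ge N^2$. Then $x+Nr_i$ and $x'-Nr_i$ are feasible for $s$ and $s'$, and the $(H,N)$-exchange property of $F$ gives
$$F(x'-Nr_i)\le F(x')+F(x)-F(x+Nr_i)\le F(x').$$
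So we may lower $\lambda_i$ by $N$ without losing optimality. After finitely many steps, all $\lambda_i<N^2$, and $\|x'-x\|\le H_2(J^3+nN^2)\le2J^4$. □

Let $U_g$, $g\in\mathcal G$, be uniformly distributed on $[-\frac12,\frac12]$, independently of each other and of $\omega$. Define
$$\xi:=\sum_{g\in\mathcal G}U_gg,\qquad\tilde v(s):=\mathbb E[v(s+\xi)].$$

**Lemma 8** *The function $\tilde v$ is continuously differentiable. If $r\in\mathbb Z^m$, $\|r\|\le\bar H$ and $J^{10}r\sqsubseteq_{H_2}d$, then*
$$r^\top\nabla\tilde v(s)\le r^\top\nabla\tilde v(s+d)\qquad\text{for all }s.$$

*Proof* For $g\in\mathcal G$, put $\zeta_g:=\xi-U_gg$. The set $\mathcal G\setminus\{g\}$ spans $\mathbb R^m$, so $\zeta_g$ has a compactly supported density. Since $v$ is locally bounded by (4), the function $s\mapsto\mathbb E[v(s+\zeta_g)]$ is continuous. Integrating over $U_g$ shows that $\tilde v$ has the continuous directional derivative
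$$\partial_g\tilde v(s)=\mathbb E\big[v(s+\zeta_g+g/2)-v(s+\zeta_g-g/2)\big].\tag{6}$$
As $\mathcal G$ contains $N$ times each unit vector, the first claim follows.

Take optimal solutions $x$ and $x'$ for $s$ and $s+d$, and apply Lemma 5(ii) to $w=x'-x$. Put $g:=NDr\in\mathcal G$ and $q:=NAr$. Then $Wq=g$, and $J^7q\sqsubseteq_Hw$ because $(n+1)DN\le J^3$.

We claim that this one vector $q$ can be exchanged for every realization $\zeta$ of $\zeta_g$. Put
$$s_1:=s+\zeta-g/2,\qquad s_2:=s+d+\zeta+g/2.$$
By (5) and Lemma 7, there are optimal solutions $x^1,x^2$ for $s_1,s_2$ such that $w':=x^2-x^1$ satisfies $\|w'-w\|\le4J^4$. If $a$ is an $H$-normal with $a^\top q>0$, then $a^\top q\ge1$, and so
$$a^\top w'\ge J^7a^\top q-4nHJ^4\ge(J^7-4J^6)\,a^\top q\ge N\,a^\top q.$$
The case $a^\top q<0$ is symmetric, and the case $a^\top q=0$ imposes no condition. Hence $Nq\sqsubseteq_Hw'$.

The exchange property of $F$, applied to $x^1+q$ and $x^2-q$, now yields
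$$v(s_1+g)-v(s_1)\le v(s_2)-v(s_2-g).$$
Taking expectations over $\zeta$, using (6), and dividing by $ND$ completes the proof. □

### 4.3 The uniform error bound

The last ingredient is a form of the stability theorems for convexity of Hyers and Ulam [6] and of Ng and Nikodem [15].

**Lemma 9** *Let $G:\mathbb R^m\to\mathbb R$ be locally bounded, and suppose that $G(z+e)+G(z-e)-2G(z)\ge-\eta$ for all $z$ and $e$. Then $\operatorname{nc}(G)\le m\eta/2$.*

*Proof* See Appendix A.2. □

**Theorem 2** *Under Assumption 1, for every finite scenario tree and every density $f$ of $\omega$,*
$$\operatorname{nc}(Q)\le2^{(n\Delta)^{18n^{T-2}}}\operatorname{TV}(f).$$

*Proof* We may assume that $\operatorname{TV}(f)<\infty$. A change of variables gives
$$Q(z+e)+Q(z-e)-2Q(z)=\int\big(v(s+e)-v(s)\big)\big(f(s+z)-f(s+z+e)\big)\,ds.$$
With $\eta:=2J^{26}\operatorname{TV}(f)$, it follows from (1), (4) and (5) that
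$$|Q(z+e)+Q(z-e)-2Q(z)|\le\eta\qquad\text{if }\|e\|\le J^{12}.\tag{7}$$
Define $\tilde Q(z):=\mathbb E[\tilde v(\omega-z)]=\mathbb E[Q(z-\xi)]$. This function also satisfies (7). Moreover, $\xi$ is symmetric and $\|\xi\|\le J^3$, so (7) gives $|\tilde Q-Q|\le\eta/2$.

Now let $e\in\mathbb R^m$ be arbitrary. Apply Lemma 5(i) to a matrix without rows, with $H_2$ in place of $H$. This gives $e=\sum_{i=1}^n\lambda_ir_i$ with integer vectors $r_i\in K_{H_2}(e)$ and $\|r_i\|\le\bar H$.

One at a time, decrease every coefficient that exceeds $J^{10}$ continuously to $J^{10}$. While $\lambda_i$ is being decreased, the current vector $e'$ satisfies $J^{10}r_i\sqsubseteq_{H_2}2e'$. By Lemma 8,
$$r_i^\top\big(\nabla\tilde v(s+e')-\nabla\tilde v(s-e')\big)\ge0\qquad\text{for all }s,$$
so $\tilde v(s+e')+\tilde v(s-e')$ does not increase. The final vector $\bar e$ does not depend on $s$, and $\|\bar e\|\le nJ^{10}\bar H\le J^{12}$. Substituting $s=\omega-z$ and taking expectations, we obtain
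$$\tilde Q(z+e)+\tilde Q(z-e)\ge\tilde Q(z+\bar e)+\tilde Q(z-\bar e)\ge2\tilde Q(z)-\eta.$$
By Lemma 9, $\operatorname{nc}(Q)\le(m+1)\eta/2\le J^{27}\operatorname{TV}(f)$.

It remains to estimate $J$. We have $32\le H\le H_3^{3/2}$ and
$$H_3=(n^2\Delta)^{n+n^2+\dots+n^{T-2}}\le(n\Delta)^{4n^{T-2}}.$$
Therefore $\log_2J^{27}=27H\log_2H\le H^3\le(n\Delta)^{18n^{T-2}}$. □

Combining the two theorems determines the growth of the best constant.

**Corollary 1** *If $T\ge3$ and $\lfloor n/30\rfloor^{T-2}\ge16$, then*
$$\lfloor n/30\rfloor^{T-2}-8\le\log_2\log_2C_{\rm ind}(n,T)\le\log_2\log_2C(n,T)\le18\,n^{T-2}\log_2(2n).$$
*In particular, the double logarithm of either constant is $n^{T-2+o(1)}$ as $n\to\infty$ with $T\ge3$ fixed. The triple logarithm is $\Theta(T)$ as $T\to\infty$ with $n\ge60$ fixed.*

*Proof* The upper bound is Theorem 2 with $\Delta=2$. For the lower bound, use Theorem 1(iii) with a normal distribution of standard deviation $\sigma=2^{2^{L-7}}$. Its density has total variation $\sqrt{2/\pi}/\sigma<1/\sigma$. Since $L\ge16$,
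$$C_{\rm ind}(n,T)\ge2^{2^{L-7}-3L-5}\ge2^{2^{L-8}}.\qquad\square$$

## 5 Conclusion

Under complete recourse with bounded integer matrices and bounded costs, the variability of one stage convexifies the expected cost-to-go function uniformly over all finite scenario trees. In the worst case, the required variability is doubly exponential in the stage size for three stages, and triply exponential in the horizon for a fixed stage size of at least 60. The lower bounds concern all convex functions, so no replacement for the $\alpha$-approximation of [13] can avoid them. Guarantees at moderate variability must use further structure.

Our examples indicate which structure might help. They involve many scenarios, some very small probabilities, and discrete distributions in the later stages. In particular, they give no lower bound for the regime in which the entire right-hand side of every stage has a density of small total variation.

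One question remains open under stagewise independence. The constant in the error bound is triply exponential in that case too, but for an error of fixed size we have only obtained a doubly exponential threshold. We do not know whether independence saves an exponential at fixed accuracy.

## Appendix A.1. Proof of Lemma 5

The polyhedron $\Pi:=\{u\in K_H(w):Wu=d\}$ is pointed and contains $w$. By the Minkowski–Weyl and Carathéodory theorems, $w=w_0+\sum_{i=1}^n\lambda_ir_i$ with $\lambda_i\ge0$. Here $w_0$ is a convex combination of at most $n+1$ vertices of $\Pi$, and each $r_i$ is zero or generates an extreme ray of the recession cone. By Cramer's rule, the $r_i$ can be taken integer with $\|r_i\|\le(n-1)!H^{n-1}$.

A vertex of $\Pi$ solves a non-singular system $Bu=(d,0)$, where $B$ consists of the rows of $W$ followed by $H$-normals. The vertex therefore equals $Ad/D$, where $D=|\det B|\le n!H^n\le H^+$ and $A$ consists of the leading columns of $DB^{-1}$. We have $WA=DI$, and the entries of $A$ are integers of absolute value at most $(n-1)!H^{n-1}$. So every vertex has norm at most $H^+\|d\|$. If $W$ has no rows, the only vertex is zero. This proves (i).

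For (ii), select a vertex $Ad/D$ whose weight in $w_0$ is at least $1/(n+1)$. Both $Ad/((n+1)D)$ and $w-Ad/((n+1)D)$ lie in $K_H(w)$. Hence $Ad/((n+1)D)\sqsubseteq_Hw$. For every $H$-normal $a$, the vector $A^\top a$ is an $H^+$-normal. Thus $g\sqsubseteq_{H^+}d$ implies $Ag\sqsubseteq_HAd$, and (ii) follows by transitivity. □

## Appendix A.2. Proof of Lemma 9

Fix a line segment, and let $S<\infty$ be the supremum on it of $G$ minus its chord. Every point of the segment is the midpoint of the nearer endpoint and another point of the segment. The hypothesis therefore gives $S\le S/2+\eta/2$, so $S\le\eta$.

By induction on the number of points, every convex combination of $m+1$ points satisfies
$$G\Big(\sum_i\lambda_iz_i\Big)\le\sum_i\lambda_iG(z_i)+m\eta.$$
By Carathéodory's theorem for convex envelopes, the convex envelope of $G$ lies between $G-m\eta$ and $G$. Adding $m\eta/2$ to it gives the required approximation. □
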